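# A SHORT PROOF OF THE FORMULAE FOR VERTICAL TANGENT VECTORS TO THE GRAPH OF A MULTIFUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yen and Yao [Taiwanese J. Math. 12 (2008), 1293-1302] computed the vertical vectors in three tangent cones to the graph of an upper Lipschitz-like multifunction between normed spaces. For the contingent and intermediate cones they assumed that the value at the reference point is convex. For the Clarke cone they assumed convexity of the nearby values and lower semicontinuity relative to the domain. We derive these formulae, and the accompanying upper estimates, from one inclusion and one inequality, using only the definitions. When the nearby values are convex, the proof also shows that the Lipschitz-like property at the reference point alone suffices for the Clarke cone formula.

*Mathematics Subject Classification*: 49J53, 54C60.

*Key words and phrases*: Multifunction, Tangent cone, Vertical vector, Calmness, Convex values.

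## 1. Introduction

Let $F:X\rightrightarrows Y$ be a multifunction between real normed spaces, and let $z_0=(x_0,y_0)$ be a point of its graph $G:=\{(x,y): y\in F(x)\}$. We give $X\times Y$ the norm $\|x\|+\|y\|$ and write $B_Y$ for the closed unit ball of $Y$. The graphical derivatives of $F$ at $z_0$ are defined through tangent cones to $G$ (see [1]). A vector $w\in X\times Y$ lies in the *contingent cone* $T_G(z_0)$, the *intermediate cone* $T^b_G(z_0)$, or the *Clarke cone* $C_G(z_0)$ when, respectively,

$$\liminf_{t\to0^+}\frac{\operatorname{dist}(z_0+tw,G)}{t}=0,\tag{1.1}$$

$$\lim_{t\to0^+}\frac{\operatorname{dist}(z_0+tw,G)}{t}=0,\tag{1.2}$$

$$\lim_{t\to0^+,\ G\ni z\to z_0}\frac{\operatorname{dist}(z+tw,G)}{t}=0.\tag{1.3}$$

The value $z=z_0$ is allowed in (1.3), so

$$C_G(z_0)\subset T^b_G(z_0)\subset T_G(z_0).\tag{1.4}$$

The *vertical part* of a cone $Q\subset X\times Y$ is $\operatorname{Vert}(Q):=Q\cap(\{0\}\times Y)$. The vertical parts of the cones in (1.4) will be compared with $\{0\}\times K$, where

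$$K:=\overline{\operatorname{cone}}\,\big(F(x_0)-y_0\big)=\operatorname{cl}\{\lambda(a-y_0):\lambda>0,\ a\in F(x_0)\}.$$

Dien and Yen [3] made this comparison for the Clarke cone of a convex-valued multifunction. Yen and Yao [6] proved that all three vertical parts lie in $\{0\}\times K$ if $F$ is upper Lipschitz-like at $z_0$. They obtained equality under the further convexity and continuity assumptions stated in Sect. 3.

The upper estimate is proved in [6] by contraposition, with a succession of choices of radii and step sizes. Later work offers a quicker way. For an upper Lipschitz-like multifunction between Euclidean spaces with locally closed graph, $\operatorname{Vert}(T_G(z_0))=\{0\}\times T_{F(x_0)}(y_0)$; see Gfrerer and Outrata [4, Proposition 4.1] and Benko and Mehlitz [2, Theorem 3.2]. The shortest proof of this known to us, in Nghia and Pham [5, Lemma 3.1], replaces a tangent sequence in $G$ by a second sequence selected in $F(x_0)$. The opposite inclusions in [6] take two more arguments. One uses the formula for the tangent cone to a convex set. The other uses the fact that the Clarke cone is closed and convex, together with a construction from [3].

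The aim of this note is a proof with fewer steps. It rests on two observations.

- The upper Lipschitz-like property confines $G-z_0$, near the origin, to a closed cone whose vertical part is $\{0\}\times K$.
- For convex values, the single inequality (3.1) gives the opposite inclusions for all three tangent cones.

No second sequence is selected, and neither the tangent cone formula for convex sets nor the closedness or convexity of a tangent cone is used. The formulae are those of [6], with one hypothesis slightly weakened. The idea behind (3.1), moving along a segment inside $F(x)$, comes from [3] and from the classical treatment of convex sets in [1, Chapter 4]. Our contribution is the shorter argument.

Sect. 2 proves the upper estimates and Sect. 3 the exact formulae. The remarks and examples are not needed for the proofs.

## 2. Upper Estimates for the Vertical Vectors

**Definition 2.1.**

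(1) $F$ is *upper Lipschitz-like* (or *calm*) at $z_0$ if, for some $\ell>0$ and some neighborhoods $U$ of $x_0$ and $V$ of $y_0$,

$$F(x)\cap V\subset F(x_0)+\ell\|x-x_0\|B_Y\quad\forall x\in U.\tag{2.1}$$

(2) $F$ is *Lipschitz-like* at $z_0$ if, for some such $\ell$, $U$ and $V$,

$$F(x)\cap V\subset F(x')+\ell\|x-x'\|B_Y\quad\forall x,x'\in U.\tag{2.2}$$

**Proposition 2.2.** *If* (2.1) *holds, then*

$$T_G(z_0)\subset P:=\{(u,v)\in X\times Y:\operatorname{dist}(v,K)\le\ell\|u\|\}.$$

*Proof.* The set $P$ is a closed cone, because $\operatorname{dist}(\cdot,K)$ is continuous and positively homogeneous. As $F(x_0)-y_0\subset K$, (2.1) gives

$$z-z_0\in P\quad\forall z\in G\cap(U\times V).\tag{2.3}$$

By (1.1), every $w\in T_G(z_0)$ is a limit of vectors $(z_k-z_0)/t_k$ with $t_k\to0^+$ and $G\ni z_k\to z_0$. By (2.3) these vectors eventually lie in $P$, so $w\in P$. ∎

Since $K$ is closed, $\operatorname{Vert}(P)=\{0\}\times K$. In view of (1.4), we have recovered [6, Proposition 2.3 and Corollary 2.4].

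**Corollary 2.3.** *If $F$ is upper Lipschitz-like at $z_0$, then*

$$\operatorname{Vert}\big(C_G(z_0)\big)\subset\operatorname{Vert}\big(T^b_G(z_0)\big)\subset\operatorname{Vert}\big(T_G(z_0)\big)\subset\{0\}\times K.\tag{2.4}$$

**Remark 2.4.** The scaling used above also underlies [5, Lemma 3.1], where it is applied to the varying sets $(F(x_0)-y_0)/t_k$. That gives a finer conclusion for some nonconvex sets $F(x_0)$, and the same conclusion for convex ones. Working with the fixed cone $K$ is what removes the selection step.

The proof of Proposition 2.2 uses (2.1) only through (2.3), which is a strictly weaker condition.

**Example 2.5.** Define $F:\mathbb R\rightrightarrows\mathbb R^2$ by $F(0)=\{(p,q):q\ge p^2\}$ and $F(x)=\{(p,q):q\ge0\}$ for $x\ne0$, and let $z_0$ be the origin. Then $K=\{(p,q):q\ge0\}$ and $G\subset\mathbb R\times K\subset P$, so (2.3) and (2.4) hold. However, for every $p\ne0$ the point $(p,0)$ has positive distance from $F(0)$ and belongs to $F(x)$ for all $x\neq0$. Hence (2.1) fails.

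## 3. Exact Formulae for the Vertical Vectors

Fix $v\in Y$, $a\in F(x_0)$ and $\lambda>0$. Suppose that $z=(x,y)\in G$, that $F(x)$ is convex, and that $0<t\le1/\lambda$. For every $b\in F(x)$ the point $\big(x,\,y+t\lambda(b-y)\big)$ lies in $G$, and its distance from $z+t(0,v)$ is $t$ times the norm of

$$v-\lambda(b-y)=\big[v-\lambda(a-y_0)\big]+\lambda(y-y_0)+\lambda(a-b).$$

Taking the infimum over $b$, we get

$$\frac{\operatorname{dist}\big(z+t(0,v),G\big)}{t}\le\|v-\lambda(a-y_0)\|+\lambda\|y-y_0\|+\lambda\operatorname{dist}\big(a,F(x)\big).\tag{3.1}$$

If $v\in K$, the first term on the right can be made arbitrarily small by the choice of $a$ and $\lambda$. The hypotheses of the two theorems below dispose of the other two terms.

**Theorem 3.1** ([6, Theorem 3.1])**.** *Suppose that $F(x_0)$ is convex and $F$ is upper Lipschitz-like at $z_0$. Then*

$$\operatorname{Vert}\big(T^b_G(z_0)\big)=\operatorname{Vert}\big(T_G(z_0)\big)=\{0\}\times K.$$

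*Proof.* Let $v\in K$. For $z=z_0$ the last two terms of (3.1) vanish, so

$$\limsup_{t\to0^+}\frac{\operatorname{dist}\big(z_0+t(0,v),G\big)}{t}\le\inf_{\lambda>0,\ a\in F(x_0)}\|v-\lambda(a-y_0)\|=0.$$

Thus $\{0\}\times K\subset T^b_G(z_0)$, and (2.4) completes the proof. ∎

Put $\operatorname{dom}F:=\{x:F(x)\ne\emptyset\}$. The restriction of $F$ to $\operatorname{dom}F$ is *lower semicontinuous* at $x_0$ if, for every $a\in F(x_0)$,

$$\operatorname{dist}\big(a,F(x)\big)\to0\quad\text{as }x\to x_0,\ x\in\operatorname{dom}F.\tag{3.2}$$

The next statement contains [6, Theorem 3.2], whose first assertion goes back to [3]. The only change is in (iii), where [6] asks for the Lipschitz-like property at every point of $\{x_0\}\times F(x_0)$.

**Theorem 3.2.** *Suppose that $F(x)$ is convex for all $x$ near $x_0$.*

(i) *If the restriction of $F$ to $\operatorname{dom}F$ is lower semicontinuous at $x_0$, then $\{0\}\times K\subset\operatorname{Vert}\big(C_G(z_0)\big)$.*

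(ii) *If, in addition, $F$ is upper Lipschitz-like at $z_0$, then*

$$\operatorname{Vert}\big(C_G(z_0)\big)=\{0\}\times K.\tag{3.3}$$

(iii) *Formula* (3.3) *also holds whenever $F$ is Lipschitz-like at $z_0$.*

*Proof.* (i) Let $v\in K$. For fixed $a$ and $\lambda$, the last two terms of (3.1) tend to $0$ as $z\to z_0$ in $G$, by (3.2). Hence

$$\limsup_{t\to0^+,\ G\ni z\to z_0}\frac{\operatorname{dist}\big(z+t(0,v),G\big)}{t}\le\inf_{\lambda>0,\ a\in F(x_0)}\|v-\lambda(a-y_0)\|=0,\tag{3.4}$$

that is, $(0,v)\in C_G(z_0)$.

(ii) The reverse inclusion is part of (2.4).

(iii) Taking $x'=x_0$ in (2.2) gives (2.1), and hence (2.4). Taking $x=x_0$ gives (3.2) for every $a\in F(x_0)\cap V$. These points $a$ suffice in (3.4). Indeed, any pair $(a,\lambda)$ can be replaced by $\big(y_0+s(a-y_0),\,\lambda/s\big)$ without changing $\lambda(a-y_0)$, and $y_0+s(a-y_0)\in F(x_0)\cap V$ for small $s>0$ by convexity. So the proof of (i) applies, and (3.3) follows. ∎

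Lower semicontinuity cannot simply be omitted from (i) or (ii); see [6, Example 3.3]. It need not hold, however, under the hypothesis of (iii).

**Example 3.3.** Define $F:\mathbb R\rightrightarrows\mathbb R$ by $F(0)=[0,2]$ and $F(x)=[0,1]$ for $x\ne0$, and let $z_0=(0,0)$. Condition (2.2) holds with $V=(-1,1)$, so Theorem 3.2(iii) gives $\operatorname{Vert}\big(C_G(z_0)\big)=\{0\}\times[0,+\infty)$. Since $\operatorname{dist}(2,F(x))=1$ for $x\neq0$, the multifunction is neither lower semicontinuous at $0$ nor Lipschitz-like at $(0,2)$.
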